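# Can One Decide Whether the Cost Function Matters in Bayes Decision Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract**—String recognizers usually output the maximum a posteriori (MAP) string, although they are judged by word errors. Schlüter, Nussbaum-Thom, and Ney derived conditions under which this is optimal, for example a MAP probability of at least 1/2, and suggested that local context dependence might yield further conditions. We prove that no computable extension of these conditions can be complete. For a fixed, very large vocabulary and a fixed periodic sequence of emission distributions, no algorithm can tell from a bigram prior whether the MAP string is the unique Levenshtein-optimal decision at every length \(N\), or is suboptimal by \(\Omega(N)\) expected word errors. This holds even if the MAP probability is at least \(1/2-\varepsilon\) at every length, for any fixed \(\varepsilon>0\). It also holds for trigram priors with uniform emissions. The priors are rational and may contain zeros, and hypotheses have the same length as the true string. In addition, the distance from the MAP string to the nearest better string has no computable bound in terms of the model size.

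**Index Terms**—Statistical pattern recognition, Bayes decision rule, cost/loss function, Levenshtein distance, probabilistic automata, undecidability.

## 1 INTRODUCTION

The MAP rule minimizes string error, whereas the minimum word error (MWE) rule minimizes expected Levenshtein distance. Schlüter, Nussbaum-Thom, and Ney [1], extending [2], [3], gave simple sufficient conditions for the two rules to agree. Their conditions use no structure of the posterior. In simulations with bigram priors, including the case of uniform emissions, the rules agreed more often than the conditions explain. The authors therefore proposed to look for criteria that exploit local context dependence.

This work shows a limit of that program. One might hope to read off from a finite \(n\)-gram model whether the MAP rule is optimal at all lengths, or at least whether it attains the optimal word error rate asymptotically. We show that both questions are undecidable. They become so as soon as the MAP probability may fall below 1/2, by however little.

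Earlier hardness results for the MWE rule concern a single finite instance. Finding a median of a list of strings is NP-hard [4], also over a binary alphabet [5]. The expected distance from a string to a probabilistic automaton can be computed in exponential time and approximated by sampling [6]. Undecidability is known for comparing the total variation distance of two hidden Markov models with a threshold [7], and for finding the best string of a recurrent neural network [8]. Our models are ordinary \(n\)-gram models with a known MAP string, and the two cases to be distinguished are separated by a gap that grows linearly with the length. We know of no earlier undecidability result for the agreement of the two rules.

We reduce from the emptiness problem for probabilistic automata [9], [10]. Its gap version goes back to Condon and Lipton [11], and we use the amplification of Gimbert and Oualhadj [12]. Expressing AND and OR by alignments is an idea from fine-grained complexity [13], [14], and our path counting is of the kind used for longest increasing subsequences [15]. The work here is to generate the gadgets by an \(n\)-gram model and to control every competing hypothesis and every alignment at every length.

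Section 2 fixes the notation. Section 3 presents the theorem and its consequences. Section 4 constructs and evaluates the models.

## 2 BAYES DECISION RULE

As in [1, Section 4.1], the classes are the strings of length \(N\) over a vocabulary \(\mathcal V\), and the posterior is

\[
p(w_1^N\mid x_1^N)\ \propto\ \prod_{n=1}^N p_n(w_n)\,p(w_n\mid w_{n-1}). \tag{1}
\]

Here \(p_n\) is the normalized emission distribution at position \(n\), and \(w_0\) is a start symbol. For a trigram prior, the last factor is \(p(w_n\mid w_{n-2},w_{n-1})\). With the Levenshtein distance \(\mathcal L\), the posterior risk of \(z\in\mathcal V^N\) is

\[
R_N(z)=\sum_{y\in\mathcal V^N}p(y\mid x_1^N)\,\mathcal L(y,z).
\]

The MWE rule minimizes \(R_N\) over \(\mathcal V^N\). *MAP dominance* [1, Corollary 2] states that a string with posterior probability at least 1/2 is a minimizer.

For strings of length \(N\), define the *score* \(\sigma(y,z)=N-\mathcal L(y,z)\). A *chain* \(\Gamma\) between \(y\) and \(z\) is a sequence of position pairs \((n_1,m_1),\dots,(n_r,m_r)\), strictly increasing in both coordinates, with \(y_{n_i}=z_{m_i}\). Its *offsets* are \(\delta_i=n_i-m_i\), with \(\delta_0=\delta_{r+1}=0\). Its *drift* is

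\[
\kappa(\Gamma)=\tfrac12\sum_{i=0}^r|\delta_{i+1}-\delta_i|.
\]

Unmatched gaps of lengths \(g\) and \(g'\) cost \(\max(g,g')=(g+g'+|g-g'|)/2\). Summing over the gaps gives

\[
\sigma(y,z)=\max_\Gamma\bigl(|\Gamma|-\kappa(\Gamma)\bigr). \tag{2}
\]

The offset changes at most \(2\kappa\) times along a chain. Any two offsets, including \(\delta_0=0\), differ by at most \(\kappa\).

## 3 LIMITS OF DOMINANCE CRITERIA

### 3.1 Undecidability Below MAP Dominance

A *probabilistic automaton* has finitely many states, a rational initial distribution, a rational stochastic matrix for each of the letters 0 and 1, and a set of accepting states. Let \(\operatorname{rej}(u)\) be the probability that it ends in a nonaccepting state on input \(u\in\{0,1\}^*\).

We use the following result ([9], in the form of [10, Theorem 6]): it is undecidable whether an automaton with 20 states and one accepting state accepts some input with probability greater than \(1/20\). The next lemma is the known amplification of this result ([12]; see also [10, Section 11.3]). We include its proof to keep track of the states.

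**Lemma 1.** For a suitable fixed state set and accepting set, no algorithm distinguishes automata with \(\operatorname{rej}(u)\ge1/2\) for all \(u\) from automata with \(\operatorname{rej}(u)\le10^{-4}\) for some \(u\).

**Proof.** Take a 20-state automaton. A *trial* on input \(v\) flips a fair coin. On heads, it runs the automaton and succeeds on acceptance. On tails, it succeeds with probability \(19/20\). Its success probability \(q(v)\) exceeds 1/2 exactly when \(v\) is accepted with probability greater than \(1/20\).

The new automaton reads 0, 1, and two delimiters, each coded by two bits. The delimiters divide its input into rounds, and each round into inputs for independent trials. An unfinished round is ignored. Initially it chooses mode \(+\) or \(-\) by a fair coin. It raises a flag if, in some round, all trials succeed (mode \(+\)) or all fail (mode \(-\)). It accepts in mode \(+\) with the flag raised and in mode \(-\) without it. This needs a fixed set of states.

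If \(q(v)\le1/2\) for all \(v\), the flag is no more likely in mode \(+\) than in mode \(-\), so \(\operatorname{rej}\ge1/2\). If \(q=q(v)>1/2\), use \(m=\lceil nq^{-n}\rceil\) rounds with \(n\) copies of \(v\) each. The rejection probability is at most \(e^{-n}+m(1-q)^n\), which tends to zero. □

The following proposition is the main construction. It is proved in Section 4.

**Proposition 1.** There are a vocabulary \(\mathcal V\), distinct words \(a_1,\dots,a_L\in\mathcal V\), and an \(L\)-periodic sequence \((p_n)\) of rational emission distributions with the following property. From an automaton with the state set and accepting set of Lemma 1 and a rational \(\varepsilon\in(0,1/2)\), one can compute a rational bigram prior and a rational trigram prior. The former with emissions \((p_n)\) and the latter with uniform emissions give the same posterior. Let \(s\) be the prefix of length \(N\) of \((a_1\cdots a_L)^\infty\). Then:

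(a) For every \(N\), the string \(s\) is the unique MAP string and has probability at least \(1/2-\varepsilon\).

(b) Let \(\ell\) be the least length of an input with \(\operatorname{rej}(u)<1/2\), with \(8^{-\ell}=0\) if there is none. For every \(N\) and every \(z\in\mathcal V^N\setminus\{s\}\),

\[
R_N(z)-R_N(s)\ \ge\ \frac15-\frac{8^{-\ell}}{10}\,\mathcal L(s,z). \tag{3}
\]

(c) If \(\operatorname{rej}(u)\le10^{-4}\) for some \(u\), then \(R_N(s)-\min_zR_N(z)\ge\gamma N\) for some \(\gamma>0\) and all large \(N\).

**Theorem 1.** Fix \(\mathcal V\), \((p_n)\), and \(s\) as above, and a rational \(\varepsilon\in(0,1/2)\). Consider rational bigram priors with emissions \((p_n)\) for which, at every length, \(s\) is the unique MAP string and has probability at least \(1/2-\varepsilon\). No algorithm, given such a prior and the promise that one of the following cases holds, decides which one holds.

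- **(A)** \(R_N(z)\ge R_N(s)+1/5\) for all \(N\) and all \(z\in\mathcal V^N\setminus\{s\}\).
- **(B)** \(\displaystyle\liminf_{N\to\infty}\frac{R_N(s)-\min_zR_N(z)}{N}>0\).

The same is true for rational trigram priors with uniform emissions.

**Proof.** By Proposition 1, the first kind of automaton in Lemma 1 yields case (A), and the second kind yields case (B). □

In the next two subsections, a *model* is a prior satisfying the MAP condition of Theorem 1, in either one of its two settings.

### 3.2 Incompleteness of Sufficient Conditions

**Corollary 1.** Suppose an algorithm, which need not always halt, certifies only models with \(R_N(s)-\min_zR_N(z)=o(N)\). Then it fails to certify some model in case (A).

**Proof.** Otherwise, run it in parallel with an exhaustive search for \(N\) and \(z\) with \(R_N(z)<R_N(s)\). Only the certification succeeds in case (A), and only the search succeeds in case (B). This contradicts Theorem 1. □

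### 3.3 Search Near the MAP String

The low-cost principle [1, Theorem 1] confines the MWE string to a ball around a seed, with a radius computed from the posterior at the given length. One might hope that a radius computed from the model alone would at least reveal whether the MAP string can be improved.

**Corollary 2.** For every computable function \(f\), there is a model in case (B), with description length \(n\), such that

\[
R_N(z)\ge R_N(s)+\tfrac1{10}\qquad\text{for all }N\text{ and all }z\in\mathcal V^N\text{ with }1\le\mathcal L(s,z)\le f(n).
\]

In particular, the MAP and MWE rules agree for all \(N\le f(n)\).

**Proof.** By (3), it suffices to find an automaton of the second kind in Lemma 1 whose model has \(8^\ell\ge f(n)\). If there were none, the two kinds could be distinguished by computing \(\operatorname{rej}(u)\) for all \(u\) with \(8^{|u|}<f(n)\). □

### 3.4 Hamming Cost

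Standard Markov chain theory shows that the asymptotic question is decidable when only substitutions are counted.

**Proposition 2.** Given a finite rational Markov chain with states labeled by words, and a periodic string \(s\), the limit of \((R_N(s)-\min_zR_N(z))/N\) under Hamming cost is a rational number that can be computed exactly.

**Proof.** The difference of risks is

\[
\sum_{n\le N}\Bigl(\max_w\Pr[w_n=w]-\Pr[w_n=s_n]\Bigr).
\]

Let \(d\) be a common multiple of the period of \(s\) and the periods of the recurrent classes. Along each residue class modulo \(d\), the state distribution converges to a rational vector, which is found by solving linear equations. The required limit is the average of the \(d\) limiting summands. □

This covers all rational trigram priors with uniform emissions, and hence all posteriors of Proposition 1.

### 3.5 Discussion

At \(\varepsilon=0\), MAP dominance excludes case (B). The constant 1/2 in Theorem 1 is therefore sharp. Small examples already show that a lower MAP probability does not by itself imply optimality. Theorem 1 shows that no further computation on the model can fill the gap. The theorem also applies arbitrarily close to cost one dominance [1, Corollary 1], since our models miss that inequality by at most \(2\varepsilon\).

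At a single given length, the MWE decision remains computable by enumeration. The theorem concerns statements about a model across lengths. By Corollary 2, simulations up to a computable length cannot in general establish such statements.

## 4 CONSTRUCTION

The posterior is a mixture of five sources. The *seed* always produces \(s\). Two deterministic *opponents* nearly balance it. Against these three, a hypothesis can store an arbitrary bit sequence at bounded total cost, but every deviation from \(s\) costs at least a constant.

The stored bits encode inputs to the automaton. A *reward source* lowers the risk for each stored input \(u\) by an amount of order \(8^{-|u|}\). A *penalty source* raises it by an amount of order \(8^{-|u|}\operatorname{rej}(u)\). Alignments can move by whole periods to collect rewards and avoid penalties. We show that this changes the totals by at most constant factors and additive constants, which the construction absorbs.

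### 4.1 Modeling

**Regular strings.** The *phase* of a position is its residue in \(\{1,\dots,L\}\). A *cell* is a run of positions with phases \(1,\dots,L\). Three *data phases* are called *close*, *letter*, and *open*, in this order. Each data phase \(j\) has a second word \(b_j\).

A string is *regular* if it has \(a_j\) at each position of phase \(j\), except that \(b_j\) is allowed at data phases. It stores three bits per cell, with \(a_j\) meaning 0 and \(b_j\) meaning 1.

A *block* of a bit sequence is an interval that starts at an open bit equal to 1, ends at a later close bit equal to 1, and has all open and close bits in between equal to 0. Its letter bits form its *input* \(u\). A block has \(3|u|+2\) bits, and distinct blocks are disjoint.

**Probes.** Let the automaton have \(Q\) states, and put \(W=4+6(Q+1)^2\). A cell is divided into *slots* of \(W+1\) consecutive phases. Each source other than the seed emits at most one *probe* per slot. If the slot begins at phase \(j\), a probe on *lane* \(h\in\{1,\dots,W\}\) is the word \(a_j\) or \(b_j\), emitted at phase \(j+h\). Its *target* is the first position of the slot.

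A probe is a *literal* if \(j\) is a data phase and a *guide* otherwise. A *pin* is a run of \(W\) successive guides on one lane. At all other positions these sources emit *fillers*, which are new words private to the source.

**Opponents.** In each cell, the string \(y^{(1)}\) has a guide on lane 1 in the first slot, and the three literals \(b_j\) on lane 1. The string \(y^{(2)}\) has only the three literals \(b_j\), on lane 2.

The remaining two sources are finite machines. They make one random transition per bit, and each transition emits a list of probes.

**Reward source.** This source independently sets each open bit to 1 with probability 1/2 and each close bit to 1 with probability 3/4. Letter bits are 0.

- At an open bit equal to 1, it emits a pin on lane 2 and then the literal \(b_j\) on lane 3.
- At a close bit equal to 1, it emits the literal \(b_j\) on lane 3 and then a pin on lane 2.

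It emits no other probes.

**Penalty source.** This source draws independent fair bits \(\xi_1,\xi_2,\dots\). Its control state is either *idle*, as it is initially, or a state of the automaton. An open bit equal to 1 starts the automaton afresh. While it runs, the automaton reads the letter bits. A close bit equal to 1 makes the source idle. If the automaton was running and is in a nonaccepting state, the block just completed is *rejected*.

A *triple* consists of a guide on lane 1, a middle probe, and a guide on lane \(W\). A *separator* is a pin on lane \(W\) followed by a pin on lane 1.

- At every bit \(i\), the source emits a triple whose middle probe is the literal for the value \(1-\xi_i\).
- At an open bit equal to 1, this triple is preceded by a *dummy triple* and then a separator. The middle probe of a dummy triple is a guide on lane 2.
- At the last bit of a rejected block, the triple is followed by a separator.

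A transition is specified by the kind of bit, its value, and the old and new control states. There are at most \(6(Q+1)^2\) transitions, counting those of probability zero. Each receives its own lane in \(\{4,\dots,W-1\}\) for its literal.

We realize the random moves of the automaton by independent variables attached to the bits. Whether an interval is a rejected block then depends only on the variables in that interval.

**Layout.** Divide the cell into three consecutive sections, one for each kind of bit. Each section contains one data slot, which begins at its data phase. The first slot of the first section is reserved for the guide of \(y^{(1)}\). Every guide of every transition of either machine receives a slot of its own in the appropriate section. Since a transition emits at most one literal, these slots can be placed before and after the data slot so that every list appears in its stated order.

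This defines \(L\). The layout does not depend on the probabilities of the automaton, and \(L\ge4(W+1)\ge2W+10\).

**Mixture.** Put

\[
D=2500,\qquad \tau=\min\Bigl\{2\varepsilon,\frac1{300L}\Bigr\},\qquad \alpha=\frac{1-\tau}2,\qquad \eta=\frac{\tau}{D+1}.
\]

The seed has weight \(\alpha\), and each opponent has weight \(\alpha/2\). The reward source has weight \(\eta\), and the penalty source has weight \(D\eta\).

**Lemma 2.** This mixture has the bigram and trigram representations required in Proposition 1, and it satisfies part (a).

**Proof.** The mixture is a finite Markov chain in which each state has a phase and a word. Each deterministic source has \(L\) states. A state of a machine consists of a transition and a phase in its section. Give every filler state a word of its own.

States with the same word have different phases, because guides have private slots and literals with the same word have different lanes. Moreover, every edge has an endpoint whose word labels only one state. Outside the seed, this holds because probes are never adjacent. Within the seed, it holds because no two targets are adjacent. Consequently, two consecutive words determine the edge. The first word determines the initial state, which has phase 1. The mixture is therefore a trigram prior.

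For the bigram prior, let \(T(v,w)\) be the probability of the edge labeled \((v,w)\), or zero if there is none. Add a word \(\bot\) to the vocabulary. For \(v,w\ne\bot\), put \(p(w\mid v)=T(v,w)/|\mathcal V|\), and give all remaining mass to \(\bot\). After the start symbol, use the initial distribution of the chain. Let \(p_n\) be uniform on the words of the states whose phase is that of \(n\).

The emissions force each word to occur at a phase where it labels a state. The uniquely labeled endpoint then forces each edge to be used at its own phase. Hence the product in (1) equals the probability under the chain times a constant depending only on \(N\).

Finally, different sources start with different words. So \(s\) has probability \(\alpha\ge1/2-\varepsilon\), and every other string has probability at most \(\max(\alpha/2,\tau)<\alpha\). □

### 4.2 Evaluation

All source strings are cut to length \(N\). Define

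\[
\Delta_j(z)=\mathcal L(s,z)+\mathcal L(z,y^{(j)})-\mathcal L(s,y^{(j)})\ge0,\qquad \Delta=\Delta_1+\Delta_2 .
\]

Let \(G(z)\) be the expectation of \(\sigma(y,z)-\sigma(y,s)\) under the reward source. Let \(H(z)\) be the expectation of \(\sigma(y,s)-\sigma(y,z)\) under the penalty source. Then

\[
R_N(z)-R_N(s)=\frac\alpha2\,\Delta(z)+\eta\bigl(DH(z)-G(z)\bigr). \tag{4}
\]

#### 4.2.1 Reduction to Regular Strings

**Lemma 3.**

(a) If \(z\) is regular, then \(\Delta(z)\le5\).

(b) If \(z\ne s\), then \(\Delta(z)\ge1\).

(c) If \(z\neq s\), there is a regular \(z^\circ\) of length \(N\) with \(\mathcal L(z,z^\circ)\le7L\,\Delta(z)\) that has at most \(\mathcal L(s,z)\) bits equal to 1.

**Proof.** Let \(\rho_j\) be the number of guides in \(y^{(j)}\), and write \(\rho=\rho_1\). Then \(\rho_2=0\) and \(N\le\rho L+1\). Only guides can match \(s\), so \(\rho-1\le\sigma(s,y^{(1)})\le\rho\) and \(\sigma(s,y^{(2)})=0\).

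(a) Let \(z\) have \(\beta\) bits equal to 1, so that \(\mathcal L(s,z)\le\beta\). All of them, except possibly the last, are targets of literals of \(y^{(j)}\). Matching these literals and the guides with their targets gives \(\sigma(y^{(j)},z)\ge\rho_j+\beta-1-j\). Thus \(\Delta_j\le j+1\).

For the other two parts, take optimal chains \(\Gamma_0\) between \(s\) and \(z\), and \(\Gamma_j\) between \(y^{(j)}\) and \(z\). Call their drifts \(\kappa_0,\kappa_1,\kappa_2\). Let \(\lambda_j\) count the positions of \(z\) in neither \(\Gamma_0\) nor \(\Gamma_j\), and let \(\omega_j\) count those in both. The latter are matched to guides, so \(\omega_j\le\rho_j\). By (2),

\[
\Delta_j=\lambda_j-\omega_j+\kappa_0+\kappa_j+\sigma(s,y^{(j)}).
\]

Therefore

\[
\Delta_2=\lambda_2+\kappa_0+\kappa_2,\qquad
\lambda_1+(\rho-\omega_1)+\kappa_0+\kappa_1\le\Delta_1+1. \tag{5}
\]

(b) Suppose that \(\Delta=0\) and \(z\ne s\). By the first relation in (5), every \(z_n\) equals \(s_n\) or \(y^{(2)}_n\). Choose \(n\) with \(z_n=y^{(2)}_n\). If \(N=1\), this gives \(\Delta_1=1\), so we may assume \(\rho\ge1\).

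Every guide in \(\Gamma_1\) has offset \(1\) modulo \(L\). If \(n\) is not in \(\Gamma_1\), then \(\lambda_1\ge1\). Now (5) forces both \(\omega_1=\rho\) and \(\kappa_1=0\), which is impossible. If \(n\) is in \(\Gamma_1\), then \(z_n\) is one of the words \(b_j\), and its offset is \(-1\) modulo \(L\). Hence \(\kappa_1\ge1\), and (5) forces \(\omega_1=\rho\). The offsets then take at least three different values, including zero. So \(\kappa_1\ge2\), contradicting (5).

(c) By (b), the right side of the inequality in (5) is at most \(2\Delta\). Call \(t\in\{1,\dots,\rho-1\}\) *clean* if the following conditions hold.

1. The guides of cells \(t\) and \(t+1\) are matched by \(\Gamma_1\) to positions \(m_t,m_{t+1}\) of \(z\) that also belong to \(\Gamma_0\).
2. Both chains have constant offset on \([m_t,m_{t+1}]\).
3. Every position in \([m_t,m_{t+1})\) belongs to one of the two chains and does not carry a filler of \(y^{(1)}\).

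Fillers of \(y^{(1)}\) in \(z\) are counted by \(\lambda_2\). The number of indices that are not clean is therefore at most

\[
2(\rho-\omega_1)+2\kappa_0+2\kappa_1+\lambda_1+\lambda_2\le5\Delta .
\]

For clean \(t\), we have \(m_{t+1}-m_t=L\), and the substring of \(z\) on \([m_t,m_{t+1})\) is a regular cell. Use it as cell \(t\) of \(z^\circ\), and let \(z^\circ\) agree with \(s\) elsewhere.

The copied positions form a chain between \(z^\circ\) and \(z\). Its offsets are those of the corresponding guides minus one, so its drift is at most \(\kappa_1+1\). Hence

\[
\mathcal L(z,z^\circ)\le N-L(\rho-1-5\Delta)+2\Delta+1\le7L\Delta .
\]

Every word \(b_j\) in \(z^\circ\) was copied from \(z\), and \(z\) has at most \(\mathcal L(s,z)\) such words. □

#### 4.2.2 Alignments With Regular Strings

In Sections 4.2.2–4.2.4, assume \(N=ML\), let \(z\) be regular, and let \(y\) come from one of the two machines. Number the bits \(1,\dots,3M\).

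For a set \(S\) of probes of \(y\) with successive lanes \(h_1,\dots,h_r\), put

\[
v(S)=r-\tfrac12\sum_{i=0}^{r}|h_{i+1}-h_i|,\qquad h_0=h_{r+1}=0 .
\]

For a set \(F\) of literals, let \(v^*(F)\) be the maximum of \(v(S)\) over sets consisting of guides and members of \(F\). Let \(F_z\) be the set of literals that equal the word of \(z\) at their target. Matching probes with their targets gives

\[
\sigma(y,z)\ge v^*(F_z). \tag{6}
\]

Conversely, a chain between \(y\) and \(z\) uses only probes. A probe on lane \(h\) has offset \(h+kL\) for an integer *shift* \(k\). A literal at bit \(i\) with shift \(k\) is matched to bit \(i-3k\) of \(z\). For \(h,h'\in[0,W]\),

\[
|(h+kL)-(h'+k'L)|\ge|h-h'|+(L-2W)|k-k'| .
\]

Take an optimal chain. Let \(F\) be its set of literals, and let \(K\) be the total variation of its shifts, starting and ending at zero. Since \(L-2W\ge10\),

\[
\sigma(y,z)\le v^*(F)-5K. \tag{7}
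\]

**Lemma 4.** For the reward source, \(v^*(F)-v^*(\varnothing)\) is the number of its blocks with both literals in \(F\). For the penalty source, let \(\operatorname{viol}(F)\) be the number of rejected blocks with no literal in \(F\). There is a number \(c(y)\) such that, for all \(F\),

\[
c(y)-\operatorname{viol}(F)-(2W+3)\ \le\ v^*(F)\ \le\ c(y)-\operatorname{viol}(F). \tag{8}
\]

**Proof.** Completing a pin that meets \(S\) does not lower \(v(S)\). Adding a pin that does not meet \(S\) gains \(W\) probes and costs at most \(W\). We may therefore assume that \(S\) contains all pins, and optimize separately between them.

For the reward source, two literals lie between consecutive pins exactly when they are the ends of a block. Every other segment, including the first and the last, contains at most one literal. A visit to lane 3 costs one. This proves the first claim.

For the penalty source, prepend a pin on lane 1 to the list of probes, and append a dummy triple and a pin on lane \(W\). This raises \(v^*(F)\) by an amount between 0 and \(2W+3\). The triples now fall into runs, each between a pin on lane 1 and a pin on lane \(W\). Each run either ends in a dummy triple or consists of the triples of a rejected block.

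Consider a run of \(r\) triples. Give the three probes of a triple the levels 0, 1, and 2. A selection starts at level 0 and ends at level 2, counting the enclosing pins. If its total downward lane movement is \(d\), its lane cost is \((W-1)/2+d\).

Successive selected probes within one triple ascend in level. So the number of selected probes is at most \(r\) plus the number of ascents. The total descent in level is at most \(d\), so there are at most \(2+d\) ascents. If no middle probe is selected, there are at most \(1+d\).

The run thus contributes at most \(r+2-(W-1)/2\), and at most \(r+1-(W-1)/2\) if no middle probe is available. Both bounds are attained: take the low guides up to some triple, its middle probe if available, and the high guides from that triple on. Summing over the runs gives (8). □

Define two sums over the blocks of \(z\), with \(u\) denoting the input of a block:

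\[
\mu=\sum 8^{-|u|},\qquad \nu=\sum\tfrac14\,8^{-|u|}\operatorname{rej}(u).
\]

We will also use the following count. The number of integer sequences \(k_1,\dots,k_r\) with \(\sum_i|k_i-k_{i-1}|\le r\), where \(k_0=0\), is at most

\[
2^r\Bigl(\sum_{j\in\mathbb Z}2^{-|j|}\Bigr)^r=6^r. \tag{9}
\]

#### 4.2.3 Effect of the Reward Source

**Lemma 5.** \(\frac38\mu\le G(z)\le17\mu+2\).

**Proof.** No literal of this source matches \(s\), so (6) and (7) give \(\sigma(y,s)=v^*(\varnothing)\). An interval from an open bit to a later close bit, with \(j\) cells strictly in between, is a block of the source with probability \(\frac38\,8^{-j}\). Call this number the *weight* of the interval. The lower bound follows from (6) and Lemma 4 by summing the weights of the blocks of \(z\).

Call such an interval a *candidate* if both of its end bits are 1 in \(z\). Every candidate contains a block of \(z\), and arises from it by moving the ends outward by whole cells. The total weight of all candidates is therefore at most \(\frac38(\frac87)^2\mu\le\mu/2\).

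Consider the blocks of the source that have both literals in an optimal chain. At most \(K\) of them have different shifts at their two literals. Let \(r\) count the others. By (7) and Lemma 4,

\[
\sigma(y,z)-\sigma(y,s)\le r-4K .
\]

If the left side is positive, then it is at most \(r\), and the following event \(E_r\) occurs: some \(r\) candidates, listed from left to right, are carried to distinct blocks of the source by a shift sequence counted in (9).

Distinct blocks use disjoint bits. For fixed candidates and shifts, the probability is thus either zero or the product of the weights. Hence

\[
\Pr[E_r]\le 6^r\frac{(\mu/2)^r}{r!}\le\Bigl(\frac{3e\mu}{r}\Bigr)^r\le2^{-r}\qquad\text{for }r>17\mu .
\]

It follows that \(G(z)\le17\mu+\sum_{r\ge1}r2^{-r}=17\mu+2\). □

#### 4.2.4 Effect of the Penalty Source

**Lemma 6.** \(\nu/18-L\le H(z)\le\nu+L\).

**Proof.** The first literal of every block has value 0 and so belongs to \(F_s\). By (6)–(8),

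\[
c(y)-(2W+3)\le\sigma(y,s)\le c(y).
\]

A rejected block has no literal in \(F_z\) exactly when \(z\) agrees with \(\xi\) on it. Thus \(\mathbb E\operatorname{viol}(F_z)=\nu\), and (6) and (8) give the upper bound.

For the lower bound, take an optimal chain between \(y\) and \(z\), and put \(X=\operatorname{viol}(F)+5K\). Then

\[
H(z)\ge\mathbb EX-(2W+3). \tag{10}
\]

Let \(m=\lfloor\nu/9\rfloor\). We show that \(\mathbb EX\ge m/2\), and may assume \(m\ge1\).

Each block of \(z\) contributes at most 1/4 to \(\nu\). We can therefore form \(2m\) successive groups of blocks, each contributing between 4 and 4.25. The groups span disjoint bit intervals.

A group is *hit at shift \(k\)* if one of its blocks, translated by \(3k\) bits, is a rejected block of \(\xi\) with the same bit values. If the translated interval lies in \([1,3M]\), independence of the disjoint blocks gives

\[
\Pr[\text{the group is not hit at shift }k]\le e^{-4}. \tag{11}
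\]

Let \(k(i)\) be the shift of the last literal of the chain at a bit \(\le i\), or zero if there is none. Put \(k(0)=k(3M+1)=0\). The total variation of this function is at most \(K\). Set \(f(i)=i-3k(i)\), so that \(f(0)=0\) and \(f(3M+1)=3M+1\).

For a group spanning \([p,q]\), let \(i\) and \(i'\) be the first indices with \(f(i)\ge p\) and \(f(i')\ge q\). Call the group *smooth* if \(k(\cdot)\) has a constant value \(k\) on \([i-1,i']\). In that case,

\[
[i,i']=[p+3k,\,q+3k]\subseteq[1,3M].
\]

Since \(i\) and \(i'\) are first passage times, these intervals are disjoint for different smooth groups and appear in the same order as the groups.

At most \(5K\) groups are not smooth. To see this, let \(\bar f\) be the running maximum of \(f\). If \(k(j)\ne k(j-1)\) for some \(j\in[i,i']\), then \(p\le\bar f(j)\) and \(q>\bar f(j-1)\). So the group meets \([\bar f(j-1),\bar f(j)]\). This interval contains at most

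\[
2+3|k(j)-k(j-1)|\le5|k(j)-k(j-1)|
\]

integers. Summing over the changes of \(k(\cdot)\) proves the claim.

Suppose a smooth group is hit at its own shift \(k\). No literal of the resulting rejected block belongs to \(F\). Indeed, such a literal at bit \(j\) has value \(1-\xi_j\), but it would be matched to bit \(j-3k\) of \(z\), which equals \(\xi_j\). Hence at most \(\operatorname{viol}(F)\) smooth groups are hit at their own shifts.

If \(X\le m\), there are consequently \(m\) groups that are smooth and not hit. Their translated intervals are disjoint, and their shifts have total variation at most \(K\le m\). There are at most \(4^m\) choices of groups and, by (9), at most \(6^m\) choices of shifts. By (11) and independence,

\[
\Pr[X\le m]\le(24e^{-4})^m\le\tfrac12 .
\]

Thus \(\mathbb EX\ge m/2\ge\nu/18-1/2\). Substituting in (10) and using \(L\ge2W+10\) completes the proof. □

#### 4.2.5 Overall Effect on the Risk

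**Proof of Proposition 1.** Lemma 2 gives the representations and part (a).

By the triangle inequality, \(G\) and \(H\) are 1-Lipschitz with respect to \(\mathcal L\). Each also changes by at most \(4L\) when all strings are cut to length \(L\lfloor N/L\rfloor\).

For part (b), let \(z\ne s\). Take \(z^\circ\) from Lemma 3(c), and let \(\mu,\nu\) refer to its complete cells. Write \(\mu=\mu'+\mu''\), where \(\mu''\) collects the blocks with \(\operatorname{rej}(u)<1/2\). There are at most \(\mathcal L(s,z)\) blocks, so

\[
\nu\ge\mu'/8,\qquad \mu''\le8^{-\ell}\mathcal L(s,z).
\]

Lemmas 5 and 6, together with \(D/144>17\) and \(\Delta(z)\ge1\), give

\[
\begin{aligned}
DH(z)-G(z)&\ge \frac{D\nu}{18}-17\mu-(D+1)\bigl(L+4L+7L\Delta(z)\bigr)\\
&\ge-17\cdot8^{-\ell}\mathcal L(s,z)-12(D+1)L\,\Delta(z).
\end{aligned}
\]

Substituting in (4),

\[
R_N(z)-R_N(s)\ge\Bigl(\frac\alpha2-12\tau L\Bigr)\Delta(z)-17\eta\,8^{-\ell}\mathcal L(s,z).
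\]

The choice of \(\tau\) gives \(\alpha/2-12\tau L>1/5\) and \(17\eta<1/10\). This proves (3).

For part (c), fix \(u\) with \(\operatorname{rej}(u)\le10^{-4}\). Let \(z\) be regular, with its complete cells filled by consecutive blocks with input \(u\), and with all remaining bits 0. Each further block needs \(|u|+1\) cells, so

\[
\mu=\frac{8^{-|u|}N}{(|u|+1)L}-O(1),\qquad D\nu\le\frac{\mu}{16}.
\]

Equation (4) and Lemmas 3(a), 5, and 6 yield

\[
R_N(s)-R_N(z)\ge\eta\Bigl(\frac38-\frac1{16}\Bigr)\mu-O(1).
\]

The right side grows linearly in \(N\). □

## 5 CONCLUSIONS AND OUTLOOK

A MAP probability of 1/2 makes the MAP string optimal under word error cost. At every threshold below 1/2, it is undecidable whether an \(n\)-gram model makes the MAP string optimal at all lengths or leaves a positive gap in word error rate. Criteria based on local context dependence may cover more cases than those of [1], but no computable criterion covers them all.

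The construction has restrictions. Its vocabulary is fixed but very large. Its priors contain zeros and several components that do not communicate. The word error rate of its MAP string is close to one half, and the gain per word in case (B) can be extremely small. The result is therefore consistent with the observation in [1] that little is gained at low error rates. It remains open whether the question is decidable for strictly positive priors, for small word error rates, or for bigram priors with uniform emissions.
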